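\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem*{Remark}{Remark}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{Detection of objects in noisy images:\\ an elementary proof of consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langovoy and Wittich showed that the maximum cluster test detects an object in symmetric noise of any level, provided that the object contains a square of logarithmic side length, and that both error probabilities are exponentially small. Their argument quotes Kesten's theorem and the exponential decay of subcritical cluster sizes. We give a short proof of the full result that quotes neither. It consists of one counting argument and one induction on the number of sites. The only tools are Kolmogorov's zero--one law, Harris's correlation inequality and the fact that the game of Hex has exactly one winner. The last two are proved in an appendix.
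\end{abstract}

\section{Introduction}

A black-and-white picture with $N\times N$ pixels is corrupted by independent noise, and one has to decide whether the picture was blank. The \emph{maximum cluster test} of \citet{LW} rounds every pixel to black or white, regards the pixels as sites of the triangular lattice, and reports an object if some black cluster has at least $K_0\log N$ sites. Their main theorem says that this test is consistent for every symmetric, non-degenerate noise, however strong. A companion theorem gives exponential rates.

The difficulty lies in one fact. If sites are black independently with a probability below $1/2$, then the size of a black cluster has an exponential tail. This fact cannot be avoided, because the theorem implies it in turn (see the end of Section~\ref{sec:test}). Langovoy and Wittich take it from \citet{Kes82}, and they also quote a supercritical crossing estimate. \citet{LWD} deduce the crossing estimate from the tail bound by duality, as we shall do, but they too quote the tail bound. The finer analysis of the test by \citet{AG} likewise builds on the established theory of percolation.

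The tail bound has a long history, and several short arguments are known. Those of \citet{BR} and \citet{Zh} use Russo--Seymour--Welsh (RSW) crossing estimates, together with a sharp threshold theorem or a count of pivotal sites. That of \citet{DT} uses a differential inequality and bounds the radius of a cluster; a further argument such as that of \citet{AN} then bounds its size. The shortest complete route that we know of has two stages. First one excludes infinite clusters below $1/2$, a result that goes back to \citet{Har}. This is done either by RSW estimates, or by Zhang's argument \citep[Section~11.3]{Gri} combined with uniqueness of the infinite cluster \citep{BK}. Then one applies the method of \citet{Van}, who adds a random ``ghost field'', proves a criterion for stochastic domination along an exploration, and compares percolation with a conditioned measure.

We simplify both stages.

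In the first stage (Proposition~\ref{finite}) we keep Zhang's use of symmetry, but need no uniqueness theorem and no analysis of alternating arms. If there were an infinite cluster below $1/2$, a little extra black paint would cause of order $m^2$ mergers among the at most $8m$ clusters that touch the boundary of a box. Counting boundary clusters is the idea behind the Burton--Keane argument, and merging them by sprinkling is a known device; see \citet{BT}. Clusters are merged by opening a whole tile in \citet[Section~4]{WY}.

In the second stage (Proposition~\ref{product}) we prove, for a cluster size $X$ and suitable $q<p$ and $z<1$, that
\[
E_q[z^{-X}]\;E_p[z^{X}]\le 1 .
\]
The weight $z^X$, the comparison of two parameters and the use of Harris's inequality to bound the effect of one site are taken from \citet{Van}, which is the closest earlier work. For a single cluster in bond percolation, the inequality is a consequence of his Lemma~8. Our observation is that it serves as its own induction hypothesis. The ghost field, the conditioned measure and his three lemmas on stochastic domination are then replaced by one line of algebra. An induction of a similar type, for a different inequality, appears in \citet[Section~3]{WY}.

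The savings come from proving only what the test needs. We say nothing about percolation at $1/2$ itself, and we obtain no stochastic domination.

Section~\ref{sec:perc} sets up the model and carries out the first stage. Section~\ref{sec:test} states the theorem, carries out the second stage and completes the proof. The Appendix proves the two classical lemmas that we use.

\section{Detection and percolation}\label{sec:perc}

\subsection{Site percolation}

The triangular lattice $\TT$ has the sites $x+ye^{i\pi/3}$ with $x,y\in\mathbb Z$, and bonds between sites at distance one. Under $P_p$, with expectation $E_p$, the sites are independently black with probability $p$ and white otherwise. For $V\subset\TT$, a \emph{black cluster of $V$} is a connected component of the set of black sites of $V$. We write $C_V(s)$ for the one that contains $s$, with $C_V(s)=\emptyset$ if $s$ is white, and $C(s)=C_{\TT}(s)$.

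A function of the coloring is \emph{increasing} if turning sites black cannot lower it, and \emph{decreasing} if this cannot raise it. The same words apply to events through their indicators. An increasing event becomes no less likely when the probabilities of being black are raised, even by different amounts at different sites. To see this, color each site by comparing its probability with an independent uniform variable. We call this \emph{monotonicity}.

\begin{Lemma}[\citealp{Har}]\label{harris}
If $f$ and $g$ are decreasing functions of the colors of finitely many sites, then $E_p[fg]\ge E_p[f]\,E_p[g]$.
\end{Lemma}

A \emph{board of side $n$} is a square grid of $n\times n$ sites with one diagonal added in each cell. A \emph{crossing} is a path in the board that joins two opposite sides. It has at least $n$ sites.

\begin{Lemma}[Hex lemma; see \citealp{Gale}]\label{hex}
Every coloring of a board has either a black left-right crossing or a white top-bottom crossing, but not both.
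\end{Lemma}

\subsection{The detection problem}

The screen $\TT^{(N)}\subset\TT$ consists of $N$ rows of $N$ sites, every second row being shifted by $1/2$:
\[
\TT^{(N)}=\Bigl\{\,j+\tfrac12(l\bmod 2)+i\tfrac{\sqrt3}{2}\,l\ :\ j,l=0,\dots,N-1\Bigr\}.
\]
In the coordinates $(j,l)$ it is a board of side $N$, whose diagonals change direction from row to row. The object is an unknown set $\GG_0\subset\TT^{(N)}$, and we observe
\[
Y(s)=\mathbf 1_{\GG_0}(s)+\sigma\eps(s),\qquad s\in\TT^{(N)},
\]
where $\sigma>0$. The task is to test $\mathbf H_0:\GG_0=\emptyset$ against $\mathbf H_1:\GG_0\ne\emptyset$.

As in \citet{LW}, the variables $\eps(s)$ are independent and have a common symmetric law, with distribution function $F$. From their non-degeneracy condition we retain only the requirement
\[
\inf\{x:F(x)\ge 1/2\}=\sup\{x:F(x)\le 1/2\}.
\]
Their moment assumptions are not needed. By symmetry the left side is at most $0$ and the right side is at least $0$. So both vanish, and $F(x)<1/2$ for all $x<0$. In particular,
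\begin{equation}\label{q}
q_0:=P(\sigma\eps\le -1/2)=P(\sigma\eps\ge 1/2)<1/2 .
\end{equation}
Color $s$ black if $Y(s)>1/2$, and white otherwise. The colors are independent. A site outside the object is black with probability $P(\sigma\eps>1/2)\le q_0$, and a site of the object is white with probability $q_0$.

\subsection{The triangular lattice and the value $1/2$}

In this subsection we use the coordinates $(x,y)$. The rhombus $\Lambda_n=\{-n,\dots,n\}^2$ is a board, and its boundary $\partial\Lambda_n=\Lambda_n\setminus\Lambda_{n-1}$ has $8n$ sites. The lattice symmetries $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(-x,-y)$ generate a group that permutes its four sides transitively. The first symmetry, combined with an exchange of the colors, interchanges the two alternatives of Lemma~\ref{hex}. Hence
\begin{equation}\label{half}
P_{1/2}(\Lambda_n\text{ has a black left-right crossing})=1/2 .
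\end{equation}

\begin{Proposition}\label{finite}
If $p<1/2$, then $P_p$-almost surely every black cluster of $\TT$ is finite.
\end{Proposition}

\begin{proof}
Suppose not. The existence of an infinite black cluster is unaffected by changing finitely many colors, so it has probability one by Kolmogorov's zero--one law. Fix $k$ such that $B=\Lambda_k$ meets an infinite black cluster with probability at least $1-8^{-4}$.

For $n>k$, let $u$ be the $P_p$-probability that no black path in $\Lambda_n$ joins $B$ to a given side of $\Lambda_n$. It is the same for all four sides, so Lemma~\ref{harris} gives
\[
u^4\le P_p(\text{no black path in $\Lambda_n$ joins $B$ to }\partial\Lambda_n)\le 8^{-4}.
\]
Thus $u\le1/8$. Call a translate $s+B$ \emph{$n$-split} if black paths in $s+\Lambda_n$ join it to both the left and the right side of $s+\Lambda_n$, although $s+\Lambda_n$ has no black left-right crossing. By monotonicity and \eqref{half},
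\begin{equation}\label{split}
P(s+B\text{ is $n$-split})\ \ge\ 1-\tfrac18-\tfrac18-\tfrac12\ =\ \tfrac14
\end{equation}
whenever the sites are independent and each is black with a probability in $[p,1/2]$.

Let $L$ be a positive integer, $m=(2k+1)L$ and $n=2m$. Choose $L^2$ disjoint translates $B_j=s_j+B$ inside $\Lambda_{m-1}$. Note that $\Lambda_m\subset s_j+\Lambda_{n-1}$ for every $j$. Start from a coloring with law $P_p$. In step $j=1,\dots,L^2$, paint each site of $B_j$ black with probability $\delta=1/2-p$, independently of everything else. Each site is treated at most once, so \eqref{split} applies before every step.

Let $M$ be the current number of black clusters of $\Lambda_m$ that meet $\partial\Lambda_m$. Then $0\le M\le 8m$. No step increases $M$, since no boundary site changes color.

Suppose that $B_j$ is $n$-split just before step $j$. Follow its two paths from $B_j$ until they first reach $\partial\Lambda_m$. These initial segments lie in different black clusters of $\Lambda_m$, for otherwise $s_j+\Lambda_n$ would be crossed. With conditional probability $\delta^{|B|}$, step $j$ paints all of $B_j$, which merges the two clusters and lowers $M$. So every step lowers the expectation of $M$ by at least $\delta^{|B|}/4$, and
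\[
L^2\,\delta^{|B|}/4\ \le\ 8m\ =\ 8(2k+1)L .
\]
This is false for large $L$.
\end{proof}

\section{The maximum cluster test and its consistency}\label{sec:test}

\begin{Definition}[Maximum cluster test]
Let $T$ be the largest size of a black cluster of $\TT^{(N)}$. The test with threshold $\phi(N)$ rejects $\mathbf H_0$ exactly when $T\ge\phi(N)$. Its type~I error $\alpha(N)$ is the probability of rejection under $\mathbf H_0$. Its type~II error $\beta(N)$ is the probability of not rejecting when the object is present.
\end{Definition}

\begin{Definition}[Bulk condition]
The object \emph{contains a square of side $\rho$}, for an integer $1\le\rho\le N$, if $s+\TT^{(\rho)}\subset\GG_0$ for some site $s$.
\end{Definition}

The following is Theorem~1 of \citet{LW}.

\begin{Theorem}\label{consistency}
There is a constant $K_0>0$, depending only on the number $q_0$ in \eqref{q}, such that the test with $\phi(N)=K_0\log N$ has the following properties as $N\to\infty$.
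\begin{enumerate}
\item[(i)] $\alpha(N)\to0$.
\item[(ii)] If the object contains a square of side $\rho(N)\ge K_0\log N$, then $\beta(N)\to0$.
\end{enumerate}
\end{Theorem}

To prove it we must pass from finite clusters to exponentially small ones. For a finite set $V\subset\TT$ and a subset $S\subset V$, let $X(V,S)$ be the total size of the black clusters of $V$ that meet $S$. This is an increasing function of the coloring.

\begin{Proposition}\label{product}
Let $0<q<p<1$ and $0<z<1$. With the convention $z^\infty=0$, assume that
\begin{equation}\label{hyp}
E_p\bigl[z^{|C(0)|}\bigm| 0\text{ is black}\bigr]\ \ge\ q/p .
\end{equation}
Then every $X=X(V,S)$ satisfies $E_q[z^{-X}]\,E_p[z^{X}]\le1$.
\end{Proposition}

\begin{proof}
We use induction on $|V|$. If $S$ is empty, and in particular if $V$ is empty, then $X=0$. Otherwise pick $s\in S$. Let $X_0$ and $X_1$ be the values of $X$ when $s$ is made white and black, respectively. Then
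\[
X_0=X(V\setminus\{s\},\,S\setminus\{s\}),\qquad X_1=1+X(V\setminus\{s\},\,S'),
\]
where $S'$ consists of $S\setminus\{s\}$ and the neighbors of $s$ in $V$. Put $a=E_p[z^{X_0}]$ and $b=E_p[z^{X_1}]$. Adding a constant to $X$ does not change the product in the statement, so the induction hypothesis gives
\[
E_q[z^{-X_0}]\le 1/a,\qquad E_q[z^{-X_1}]\le 1/b .
\]

Let $W$ be the size of $C_V(s)$ when $s$ is made black. Every site counted by $X_1$ but not by $X_0$ lies in this cluster, so $X_0\le X_1\le X_0+W$. Since $C_V(s)\subset C(s)$, assumption \eqref{hyp} gives $E_p[z^W]\ge q/p$. Both $z^{X_0}$ and $z^W$ are decreasing, so by Lemma~\ref{harris}
\[
a\ \ge\ b\ \ge\ E_p[z^{X_0}z^{W}]\ \ge\ a\,q/p .
\]
Thus $t=b/a$ satisfies $t\le1$ and $q/t\le p$. Conditioning on the color of $s$, we obtain
\begin{align*}
E_q[z^{-X}]\,E_p[z^{X}]
&\le\Bigl(\frac{1-q}{a}+\frac qb\Bigr)\bigl((1-p)a+pb\bigr)\\
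&=\Bigl(1+\frac qt(1-t)\Bigr)\bigl(1-p(1-t)\bigr)\ \le\ 1-p^2(1-t)^2\ \le\ 1 .\qedhere
\end{align*}
\end{proof}

\begin{Proposition}\label{tail}
For every $q<1/2$ there is $\lambda=\lambda(q)>0$ such that
\[
P_q\bigl(|C_V(s)|\ge r\bigr)\le 2e^{-\lambda r}
\]
for all finite $V\subset\TT$, all $s\in V$ and all real $r\ge0$.
\end{Proposition}

\begin{proof}
We may assume $q>0$. Fix $p\in(q,1/2)$. By Proposition~\ref{finite}, the left side of \eqref{hyp} tends to $1$ as $z\uparrow1$. So \eqref{hyp} holds for some $z=e^{-\lambda}<1$. Take $X=X(V,\{s\})=|C_V(s)|$. It vanishes when $s$ is white, so $E_p[z^X]\ge1/2$. Proposition~\ref{product} gives $E_q[e^{\lambda X}]\le2$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{consistency}]
Take $\lambda=\lambda(q_0)$ and any $K_0\ge6/\lambda$.

(i) Under $\mathbf H_0$, each site is black with probability at most $q_0$. Monotonicity, Proposition~\ref{tail} and a union bound over the sites of the screen give
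\begin{equation}\label{alpha}
\alpha(N)\le 2N^2e^{-\lambda\phi(N)} ,
\end{equation}
which is at most $2N^{-4}$.

(ii) Let $Q\subset\GG_0$ be a square of side $\rho=\rho(N)\ge\phi(N)$. If the test does not reject, then $T<\rho$, so the board $Q$ has no black crossing. By Lemma~\ref{hex} it has a white top-bottom crossing. Hence one of the $\rho$ sites in its top row lies in a white cluster of $Q$ of size at least $\rho$. The sites of $Q$ are white with probability $q_0$, so Proposition~\ref{tail} with the colors exchanged gives
\begin{equation}\label{beta}
\beta(N)\le 2\rho(N)\,e^{-\lambda\rho(N)} .
\end{equation}
This tends to zero because $\rho(N)\to\infty$.
\end{proof}

The same two bounds contain the rates of convergence stated in Theorem~2 of \citet{LW}.

\begin{Theorem}\label{rates}
Let $\lambda$ and $K_0$ be as in the proof above. For every $N$, and every object that contains a square of side $\rho(N)\ge\phi(N)=K_0\log N$,
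\[
\alpha(N)\le e^{-\lambda\phi(N)/2},\qquad \beta(N)\le e^{-\lambda\rho(N)/2}.
\]
\end{Theorem}

\begin{proof}
For $N\ge2$, insert $2\rho(N)\le2N^2\le N^3\le e^{\lambda\phi(N)/2}\le e^{\lambda\rho(N)/2}$ into \eqref{alpha} and \eqref{beta}. For $N=1$ the threshold is $0$ and the test always rejects, so both bounds hold.
\end{proof}

\begin{Remark}
As in the original paper, the constants are not explicit. That paper specifies $N^2$ sites for the screen, but its coordinates can also be read as giving $N+1$ rows of $N+1$ sites. The proofs cover this reading with $K_0\ge10/\lambda$, since $2(N+1)^2\le N^5$ for $N\ge2$.
\end{Remark}

\begin{Remark}
Part (i) of Theorem~\ref{consistency} in turn implies an exponential tail. Let $p$ be the probability of black under $\mathbf H_0$, let $n=\lceil K_0\log N\rceil$, and put $\pi_n=P_p(|C(0)|\ge n)$. The event $\{|C(s)|\ge n\}$ is decided within graph distance $n$ of $s$, and for large $N$ the screen contains $N$ disjoint balls of that radius. Hence $1-\alpha(N)\le(1-\pi_n)^N$. So $\alpha(N)\to0$ forces $\pi_n\le1/N\le e^{-(n-1)/K_0}$ for all large $n$.
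\end{Remark}

\begin{thebibliography}{99}

\bibitem[Aizenman and Newman(1984)]{AN}
M.~Aizenman and C.~M. Newman. Tree graph inequalities and critical behavior in percolation models. \emph{J. Stat. Phys.}, 36:107--143, 1984.

\bibitem[Arias-Castro and Grimmett(2013)]{AG}
E.~Arias-Castro and G.~R. Grimmett. Cluster detection in networks using percolation. \emph{Bernoulli}, 19:676--719, 2013.

\bibitem[Benjamini and Tassion(2015)]{BT}
I.~Benjamini and V.~Tassion. Homogenization via sprinkling. arXiv:1505.06069, 2015.

\bibitem[Bollob\'as and Riordan(2006)]{BR}
B.~Bollob\'as and O.~Riordan. A short proof of the Harris--Kesten theorem. \emph{Bull. London Math. Soc.}, 38:470--484, 2006.

\bibitem[Burton and Keane(1989)]{BK}
R.~M. Burton and M.~Keane. Density and uniqueness in percolation. \emph{Comm. Math. Phys.}, 121:501--505, 1989.

\bibitem[Duminil-Copin and Tassion(2016)]{DT}
H.~Duminil-Copin and V.~Tassion. A new proof of the sharpness of the phase transition for Bernoulli percolation on $\mathbb Z^d$. \emph{Enseign. Math.}, 62:199--206, 2016.

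\bibitem[Gale(1979)]{Gale}
D.~Gale. The game of Hex and the Brouwer fixed-point theorem. \emph{Amer. Math. Monthly}, 86:818--827, 1979.

\bibitem[Grimmett(1999)]{Gri}
G.~Grimmett. \emph{Percolation}. Springer, second edition, 1999.

\bibitem[Harris(1960)]{Har}
T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56:13--20, 1960.

\bibitem[Kesten(1982)]{Kes82}
H.~Kesten. \emph{Percolation Theory for Mathematicians}. Birkh\"auser, 1982.

\bibitem[Langovoy and Wittich(2011)]{LW}
M.~Langovoy and O.~Wittich. Robust nonparametric detection of objects in noisy images. arXiv:1102.4811, 2011. Published in \emph{J. Nonparametr. Stat.}, 25:409--426, 2013.

\bibitem[Langovoy et~al.(2011)]{LWD}
M.~Langovoy, O.~Wittich and P.~L. Davies. Unsupervised nonparametric detection of unknown objects in noisy images based on percolation theory. arXiv:1102.5019, 2011.

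\bibitem[Vanneuville(2023)]{Van}
H.~Vanneuville. Exponential decay of the volume for Bernoulli percolation: a proof via stochastic comparison. arXiv:2304.12110, 2023.

\bibitem[Wu and Yang(2026)]{WY}
W.~Wu and S.~Yang. A new proof for $\theta(p_c)=0$. arXiv:2612.32129, 2026.

\bibitem[Zhang(2008)]{Zh}
Y.~Zhang. A simple proof of exponential decay in the two dimensional percolation model. arXiv:0812.1384, 2008.

\end{thebibliography}

\section*{Appendix}

For completeness we include the standard proofs of the two classical lemmas.

\begin{proof}[Proof of Lemma~\ref{harris}]
We use induction on the number of sites, the case of no sites being trivial. Let $f_0,g_0$ be the conditional means of $f,g$ given that the last site is white, and $f_1,g_1$ those given that it is black. Then $f_0\ge f_1$ and $g_0\ge g_1$. By the induction hypothesis,
\begin{align*}
E_p[fg]&\ge(1-p)f_0g_0+pf_1g_1\\
&=E_p[f]\,E_p[g]+p(1-p)(f_0-f_1)(g_0-g_1)\ \ge\ E_p[f]\,E_p[g].\qedhere
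\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{hex}]
Add black vertices $v_L,v_R$ to the left and right of the board, and white vertices $v_T,v_B$ above and below it. Join each to all sites on its side, and add the cycle $v_Lv_Tv_Rv_B$. The result is a plane graph bounded by this cycle, and all its inner faces are triangles.

Call an edge \emph{mixed} if its ends have different colors. Each triangle has zero or two mixed edges. Enter through the edge $v_Lv_T$, and leave each triangle through its other mixed edge. This walk cannot revisit a triangle, so it exits through another outer edge, which contains $v_R$ or $v_B$. The black ends of consecutive crossed edges are equal or adjacent, and so are the white ends. We therefore get a black path from $v_L$ to $v_R$ or a white path from $v_T$ to $v_B$, and hence one of the two crossings.

If both crossings existed, they would give disjoint paths from $v_L$ to $v_R$ and from $v_T$ to $v_B$ inside the cycle. Joining a fifth vertex outside the cycle to these four would give a plane drawing of the complete graph on five vertices, which is impossible.
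\end{proof}

\end{document}
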